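\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Doff}{\mathcal{D}_N}
\newcommand{\Eoff}{\E^{\mathrm{off}}}
\newcommand{\IDS}{\mathrm{IDS}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\BR}{\mathrm{BayesRegret}_T^{\mathrm{off}}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Short Proof of the Offline-to-Online Regret Bound\\
for Information-Directed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that starts from logged data should pay online only for what those
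data left unresolved. \citet{chen} makes this precise for information-directed
sampling (IDS) with known dynamics and Bayesian linear rewards, proving a regret
bound of $\widetilde O(Hd\min\{\sqrt T,\,T\sqrt{C^\dagger/N}\})$, where
$C^\dagger$ measures how well $N$ offline samples cover the features that IDS
visits. We give a self-contained proof of about one page. It follows one
potential, the log-determinant of the posterior precision, and treats each
episode as a single Bayesian update. It needs no chain rule for mutual
information, no stagewise decomposition of information and no Gaussian-channel
formula. Both branches of the bound come from the same estimate of the
potential. The proof keeps the original constants, includes regularised IDS,
and moves the coverage coefficient inside a logarithm.
\end{abstract}

%-----------------------------------------------------------------------
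\section{Introduction}

In offline-to-online reinforcement learning, a fixed dataset is available
before interaction begins. A regret guarantee for this setting has to describe
two regimes. When the online phase is long, it should recover the usual
$\sqrt T$ rate. When the dataset is large and covers what the agent goes on to
do, it should be much smaller.

The main theorem of \citet[Theorem~7]{chen} gives such a guarantee for
information-directed sampling, the rule that minimises squared expected regret
per unit of information~\citep{rvr18}. With horizon $H$, feature dimension $d$,
$N$ offline samples and $T$ online episodes, it states that
\begin{equation}\label{eq:target}
\BR(\IDS_0)\le\widetilde O\Bigl(Hd\min\Bigl\{\sqrt{T L_N(T)},\;
T\sqrt{C^\dagger/N}\Bigr\}\Bigr).
\end{equation}
Here $L_N(T)$ is a logarithmic term and $C^\dagger$ is a coverage coefficient
(Definition~\ref{def:coverage}). Chen's proof, the only one we know of, splits
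the information in an episode into $H$ conditional mutual informations and
evaluates each as a Gaussian channel. It bounds regret stage by stage, and
recombines first the stages and then the episodes. The resulting mutual
information is converted to a log-determinant, which is bounded separately for
each branch.

We begin with the log-determinant and never leave it. This shortens the proof in
three places. (i)~The information in a whole episode is obtained by subtracting
two Gaussian log-densities. Adaptivity within the episode and randomisation over
policies need no further analysis, and the sum over episodes telescopes.
(ii)~The regret of the comparison policy is bounded by one Cauchy--Schwarz
inequality over all $Hd$ coordinates. (iii)~Measured relative to the offline
precision, the growth of the potential is bounded by one application of Jensen's
inequality. The two branches of~\eqref{eq:target} are then two estimates of the
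same average eigenvalue.

We retain two ideas used by Chen: comparing IDS with Thompson sampling (TS),
which is due to \citet{rvr18}, and controlling the sampling error by its second
moment. The other tools are also classical and are credited below. Our
contribution is the shorter route through them.

%-----------------------------------------------------------------------
\section{Related Work}

\paragraph{Off-to-on RL.}
The closest work is \citet{chen}, from which we take the model, the coverage
coefficient and the theorem. That paper also proves an inequality for general
learning targets and a separation between IDS and TS in a different, finite
model; we neither use nor revisit those results. \citet{hu} earlier analysed
posterior sampling after an offline phase. \citet{zhang} and \citet{chandak}
give offline-to-online regret bounds for other algorithms, in linear mixture
MDPs and linear bandits respectively.

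\paragraph{Information-directed sampling.}
Bounding an information ratio and summing it over time is the method of
\citet{rvr16,rvr18}; \citet{hao} develop it for MDPs. Reading information as
an expected fall in posterior entropy goes back to \citet{lindley}, and its
Gaussian log-determinant form is familiar from \citet{srinivas} and \citet{lu}.
Frequentist versions of IDS take a log-determinant increment as the definition
of information gain~\citep{kirschner}. Lemma~\ref{lem:info} applies this
familiar identity to an entire adaptive episode.

\paragraph{Linear-Gaussian bandits.}
Building on \citet{rvr16}, \citet{kalkanli} and \citet{hamidi} bound the regret
of TS through second moments instead of confidence sets. Lemma~\ref{lem:regret}
belongs to this line, and is a condensed version of Chen's ratio bound with the
same constant. Comparing a determinant with a trace is part of the standard
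elliptical-potential argument~\citep{abbasi}. A pathwise version normalised by
the prior precision appears as an intermediate step in \citet{zhu}, who then
replace the trace by its worst case. We keep the expected trace, because it
carries the coverage information.

%-----------------------------------------------------------------------
\section{Setup}\label{sec:setup}

We use the model of \citet{chen}. An episode has $H$ stages. The initial-state
law and the transition kernel $P$ are known and do not involve the unknown
parameter $w=(w_1,\dots,w_H)\in\R^{Hd}$, whose prior is $\calN(0,\lambda^{-1}I)$
with $\lambda\ge1$. Features $\phi(s,a)\in\R^d$ are known and have Euclidean norm
at most one. Playing $a$ in state $s$ at stage $h$ produces the next state and a
label
\[
y=\phi(s,a)^\top w_h+\epsilon,\qquad \epsilon\sim\calN(0,1)\text{ independent}.
\]
The offline dataset $\Doff$ contains $n_h\ge1$ such labelled samples at stage
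$h$, with $N=\sum_h n_h$. In both phases, the choice of state-action pairs
depends on $w$ only through earlier observations.

Write $\tau_t$ for online episode $t$, including its labels $y_{t,h}$, and
$\phi_{t,h}$ for its features. The Gram matrices are
\[
\Lambda_{h,N}:=\lambda I+\sum_{\text{offline }(s,a)\text{ at stage }h}
\phi(s,a)\phi(s,a)^\top,
\qquad
\Lambda_{h,N+t}:=\Lambda_{h,N+t-1}+\phi_{t,h}\phi_{t,h}^\top .
\]
Let $\calH_t:=\sigma(\Doff,\tau_{1:t-1})$ and let $\beta_t$ be the density of
$w$ given $\calH_t$. We write $\Eoff$ for expectation given $\Doff$, and
$\E_{t,\pi}$ for expectation given $\calH_t$ when episode $t$ is played with
$\pi$. Logarithms are natural.

Let $V(\pi;w)$ be the expected return of $\pi$, averaged over the initial state,
and let $\pi^*_w$ be an optimal Markov policy, chosen measurably in $w$. The
expected regret of $\pi$, and the mutual information between $w$ and the episode
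it generates, are by definition
\[
\Delta_t(\pi):=\E_{t,\pi}\bigl[V(\pi^*_w;w)-V(\pi;w)\bigr]\ge0,
\qquad
I_t(\pi):=\E_{t,\pi}\Bigl[\log\frac{\beta_{t+1}(w)}{\beta_t(w)}\Bigr].
\]
The Thompson policy $\pi_t^\TS$ draws $\widetilde w\sim\beta_t$, independently of
$w$ given $\calH_t$, and follows $\pi^*_{\widetilde w}$. As in Chen's theorem,
the feasible class $\Pi$ consists of episode-level mixtures of policies and
contains $\pi_t^\TS$. For $\eta\ge0$, the rule $\IDS_\eta$ plays
\[
\pi_t\in\operatorname*{arg\,min}_{\pi\in\Pi}\frac{\Delta_t(\pi)^2}{I_t(\pi)+\eta},
\]
with $0/0:=0$ and $c/0:=\infty$ for $c>0$. Its regret is
$\BR(\IDS_\eta):=\Eoff\sum_{t=1}^T\Delta_t(\pi_t)$.

\paragraph{Scope of the reward model.}
Rewards enter only through the inequality
\begin{equation}\label{eq:vd}
|V(\pi;v)-V(\pi;v')|\le
\E_{\pi,P}\sum_{h=1}^H\bigl|\phi(s_h,a_h)^\top(v_h-v'_h)\bigr|
\qquad(v,v'\in\R^{Hd}).
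\end{equation}
For mean rewards $\phi(s,a)^\top w_h$ this is the triangle inequality, since the
state-action path of a Markov policy has the same law under $v$ and $v'$. It
remains true when the mean rewards are clipped to $[0,1]$, because clipping is
$1$-Lipschitz. Chen's argument rests on the same inequality, and ours applies to
every reward model that satisfies it, bounded or not. It also makes values
Lipschitz in $w$, and hence integrable.

%-----------------------------------------------------------------------
\section{The Off-to-On Regret Bound from One Potential}\label{sec:bound}

Stack the Gram matrices and define
\[
K_t:=\operatorname{diag}(\Lambda_{1,N+t-1},\dots,\Lambda_{H,N+t-1}),
\qquad F_t:=\tfrac12\log\det K_t .
\]
We show that information equals the expected growth of $F_t$, that regret forces
$F_t$ to grow, and that $F_t$ cannot grow much. Appendix~\ref{app:proofs} contains
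every step.

\subsection{One Episode}

\begin{lemma}[Information is potential growth]\label{lem:info}
Whatever policies are played, $\beta_t$ is Gaussian with covariance $K_t^{-1}$.
For every $\pi\in\Pi$,
\[
I_t(\pi)=\E_{t,\pi}[F_{t+1}-F_t].
\]
\end{lemma}

The reason is that the posterior mean of $\log\beta_t(w)$ equals $F_t$ up to a
constant depending only on $Hd$.

\begin{lemma}[Regret forces potential growth]\label{lem:regret}
With $C_w:=4Hd/\log2$,
\[
\Delta_t(\pi_t^\TS)^2\le C_w\,\E_{t,\pi_t^\TS}[F_{t+1}-F_t].
\]
\end{lemma}

In coordinates where the posterior has identity covariance, both sides are
compared with the expected squared length of the episode's stacked feature
vector.

\subsection{One Bound for Both Branches}

\begin{definition}[Coverage]\label{def:coverage}
For the features generated by $\IDS_\eta$, let
\[
\overline\Sigma_h:=\frac1T\sum_{t=1}^T\Eoff[\phi_{t,h}\phi_{t,h}^\top],\qquad
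S_h:=\Lambda_{h,N}^{-1/2}\,\overline\Sigma_h\,\Lambda_{h,N}^{-1/2},\qquad
\kappa_h:=\frac{\Tr S_h}{d}.
\]
The quantities in~\eqref{eq:target} are
\[
C^\dagger:=\frac NH\sum_{h=1}^H\lambda_{\max}(S_h),\qquad
L_N(T):=\frac1H\sum_{h=1}^H
\log\Bigl(1+\frac{T}{d\,\lambda_{\min}(\Lambda_{h,N})}\Bigr).
\]
\end{definition}

Chen's stage-$h$ coefficient equals $n_h\lambda_{\max}(S_h)$, so $C^\dagger$ is
exactly the coefficient written $C^\dagger_{\beta,\IDS_\eta}(N,T)$ there.

\begin{theorem}[Regret bound]\label{thm:main}
Let $\ell:=\frac1H\sum_{h=1}^H\log(1+T\kappa_h)$. For every $\eta\ge0$ and
$T\ge1$,
\begin{equation}\label{eq:main}
\BR(\IDS_\eta)\le Hd\sqrt{\frac{2T\ell}{\log2}}+T\sqrt{C_w\eta},
\qquad
\ell\le\min\Bigl\{L_N(T),\;\log\Bigl(1+\frac{TC^\dagger}{N}\Bigr)\Bigr\}.
\end{equation}
In particular,
\begin{equation}\label{eq:two}
\BR(\IDS_\eta)\le 1.7\,Hd\min\Bigl\{\sqrt{TL_N(T)},\;T\sqrt{C^\dagger/N}\Bigr\}
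+T\sqrt{C_w\eta}.
\end{equation}
\end{theorem}

At $\eta=0$, inequality~\eqref{eq:two} is Theorem~7 of \citet{chen}, with no
hidden factors. For $\eta>0$ it is Corollary~12 of that paper, with the same
additive term. Inequality~\eqref{eq:main} is slightly stronger: it uses the
average eigenvalue of $S_h$ in place of the largest, and places it inside a
logarithm.

%-----------------------------------------------------------------------
\section{Comparison: What the Proof No Longer Needs}

Table~\ref{tab:compare} lists the steps that have been removed. None is replaced
by a citation. Besides elementary linear algebra, the appendix uses only Bayes'
rule, the Gaussian density and its second moment, and the Cauchy--Schwarz and
Jensen inequalities.

\begin{table}[h]
\centering\small
\caption{The two proofs. Result numbers in the middle column refer to
\citet{chen}.}
\label{tab:compare}
\begin{tabular}{p{0.18\linewidth}p{0.45\linewidth}p{0.27\linewidth}}
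\toprule
Task & Original proof & This proof\\
\midrule
Information in an episode &
Chain rule over stages, conditional independence of actions and observations,
Gaussian-channel formula, sufficiency (Lemmas 4 and 11) &
Difference of two log-densities\\[3pt]
Ratio bound for TS &
Probability-matching lemma, stagewise bounds, three uses of Cauchy--Schwarz
(Lemmas 5 and 9) &
Equality in law and one use of Cauchy--Schwarz\\[3pt]
Total information &
Chain rule over episodes (Proposition 3), then a second stagewise expansion to
reach determinants &
Telescoping of $F_t$\\[3pt]
The two branches &
Elliptical-potential bound for one; a separate log-determinant inequality and a
trace computation for the other &
One Jensen bound on the potential, then two estimates of $\kappa_h$\\
\bottomrule
\end{tabular}
\end{table}

%-----------------------------------------------------------------------
\section{Conclusion}

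The offline-to-online guarantee for IDS is a statement about the log-determinant
of the posterior precision. The offline data set its starting value, squared
regret is charged to its increments, and concavity limits its total growth. The
$\sqrt T$ rate and the warm-start rate are the large-argument and small-argument
behaviour of the single function $\log(1+T\kappa_h)$.

%==================== APPENDIX =========================
\appendix
\section{Proofs from Section~\ref{sec:bound}}\label{app:proofs}

\subsection{Information is potential growth}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
The initial-state law, mixture weights, action probabilities and transitions do
not involve $w$. As a function of $w$, the likelihood of $\tau_t$ is therefore
proportional to $\exp(-\frac12\sum_h(y_{t,h}-\phi_{t,h}^\top w_h)^2)$, and the
offline samples contribute factors of the same form. Completing the square shows
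that $\beta_t$ is Gaussian with precision $K_t$ and some mean $\mu_t$:
\[
\log\beta_t(w)=F_t-\tfrac12(w-\mu_t)^\top K_t(w-\mu_t)-c,
\]
where $c$ depends only on $Hd$. The quadratic form has mean $Hd$ given
$\calH_t$. Likewise the form at time $t+1$ has mean $Hd$ given $\calH_{t+1}$,
and hence under $\E_{t,\pi}$. The two cancel in
$I_t(\pi)=\E_{t,\pi}[\log\beta_{t+1}(w)-\log\beta_t(w)]$, leaving
$\E_{t,\pi}[F_{t+1}-F_t]$.
\end{proof}

\subsection{Regret forces potential growth}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Write $\E$ for $\E_{t,\pi_t^\TS}$, and let $u,z\in\R^{Hd}$ have blocks
\[
u_h:=\Lambda_{h,N+t-1}^{-1/2}\,\phi_{t,h},\qquad
z_h:=\Lambda_{h,N+t-1}^{1/2}\,(\widetilde w_h-w_h).
\]
Given $\calH_t$, the vectors $w$ and $\widetilde w$ are independent draws from
$\beta_t$. Hence $z\sim\calN(0,2I_{Hd})$ and
$\E V(\pi^*_w;w)=\E V(\pi^*_{\widetilde w};\widetilde w)$.
Apply~\eqref{eq:vd} conditionally on $(w,\widetilde w)$, and then
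Cauchy--Schwarz jointly over outcomes and coordinates, which does not require
$u$ and $z$ to be independent:
\[
\Delta_t(\pi_t^\TS)
=\E\bigl[V(\pi^*_{\widetilde w};\widetilde w)-V(\pi^*_{\widetilde w};w)\bigr]
\le\E\sum_h|u_h^\top z_h|
\le\sqrt{\E\|z\|^2\;\E\|u\|^2}
=\sqrt{2Hd\;\E\|u\|^2}.
\]
Each $\|u_h\|\le1$, because $\Lambda_{h,N+t-1}\succeq I$. By concavity,
$\log(1+x)\ge x\log2$ on $[0,1]$, so
\[
F_{t+1}-F_t=\frac12\sum_h\log\det(I+u_hu_h^\top)
=\frac12\sum_h\log(1+\|u_h\|^2)\ge\frac{\log2}{2}\,\|u\|^2 .
\]
Squaring the regret bound and substituting this inequality proves the lemma.
\end{proof}

\subsection{The regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:info} and~\ref{lem:regret}, the feasible policy $\pi_t^\TS$
has ratio $\Delta_t^2/(I_t+\eta)$ at most $C_w$. So does the minimiser $\pi_t$;
that is, $\Delta_t(\pi_t)^2\le C_w(I_t(\pi_t)+\eta)$, including when the
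denominator vanishes. Cauchy--Schwarz, Lemma~\ref{lem:info} and telescoping give
\[
\BR(\IDS_\eta)^2\le T\,\Eoff\sum_{t=1}^T\Delta_t(\pi_t)^2
\le TC_w\bigl(\Eoff[F_{T+1}-F_1]+T\eta\bigr).
\]
The positive definite matrix
$M_h:=\Lambda_{h,N}^{-1/2}\Lambda_{h,N+T}\Lambda_{h,N}^{-1/2}$ satisfies
$\Eoff M_h=I+TS_h$. Let $\xi_h$ be one of its $d$ eigenvalues, chosen uniformly
at random, so that $\Eoff\xi_h=\Eoff\Tr(M_h)/d=1+T\kappa_h$. By Jensen's
inequality,
\[
\Eoff[F_{T+1}-F_1]=\frac12\sum_h\Eoff\log\det M_h
=\frac d2\sum_h\Eoff\log\xi_h
\le\frac d2\sum_h\log(1+T\kappa_h)=\frac{Hd}{2}\,\ell .
\]
Substituting and using $\sqrt{a+b}\le\sqrt a+\sqrt b$ gives the regret bound
in~\eqref{eq:main}.

Since $\Tr\overline\Sigma_h\le1$, we have
$\kappa_h\le1/(d\,\lambda_{\min}(\Lambda_{h,N}))$, and so $\ell\le L_N(T)$. Since
$\kappa_h\le\lambda_{\max}(S_h)$, the average of the $\kappa_h$ is at most
$C^\dagger/N$, and so $\ell\le\log(1+TC^\dagger/N)$ by concavity. Finally,
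$\log(1+x)\le x$ and $\sqrt{2/\log2}<1.7$ give~\eqref{eq:two}.
\end{proof}

\end{document}
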